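\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propos}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\ii{\mathrm{i}}
\def\cd{\stackrel{\mathcal{D}}{\longrightarrow}}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Two-sided error bounds for Minkowski functional tests of complete spatial randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the test of complete spatial randomness of Ebner, Henze, Klatt and Mecke, which combines the Minkowski functionals of a binary image into an asymptotically chi-square statistic. In every dimension and for any number of thresholds, we find an explicit effective sample size $\nu$ such that the chi-square limit holds if and only if $\nu\to\infty$. With at least five degrees of freedom, the Kolmogorov distance to the limit has the exact order $1/(2+\nu)$, uniformly in the intensity, the number of cells and the values of the thresholds. For the original planar test, which has three degrees of freedom, we bound this distance by $O(\nu^{-3/4+\varepsilon})$ and determine the $L^2$-distance up to a factor $\sqrt{\log\nu}$. We also treat an estimated intensity and prove consistency against inhomogeneous Poisson processes.
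\end{abstract}

\section{Introduction}
Whether a point pattern has any structure is usually the first question asked about it, be the points photon directions in astronomy or cases of a disease on a map. The reference model is complete spatial randomness (CSR). Thus the null hypothesis $H_0$ states that the data form a homogeneous Poisson process on $[0,1]^d$ with intensity $\lambda>0$.

Ebner, Henze, Klatt and Mecke \cite{EHKM} proposed the following test for $d=2$. Divide the window into $m^2$ cells, color a cell black if it contains at least $c$ points, and let $T_c$ be the squared norm of the standardized vector of area, perimeter and Euler characteristic of the black set. Their main result (\cite{EHKM}, Theorem 6.2) is that $T_c\cd\chi^2_3$ if $c$ is fixed and
\begin{equation}\label{regime}
m\to\infty,\qquad \lambda/m^d\to\kappa\in(0,\infty).
\end{equation}

Under $H_0$ the image is a random cubical complex. Central limit theorems for the Minkowski functionals of such complexes are known in every dimension, see \cite{WW} for one functional, \cite{KT} for a multivariate version with rates, and \cite{RVY} for dependent colors. If the limiting covariance matrix is nonsingular, the theorem of \cite{RR} used in \cite{EHKM} bounds the error under (\ref{regime}) by $O(m^{-d/2}\log m)$, and \cite{Fang} removes the logarithm. To our knowledge, $O(m^{-d/2})$ is the best bound available for the test. Faster rates are known for the squared norm of a sum of $n$ i.i.d.\ vectors in $\R^k$: the error is $O(n^{-k/(k+1)})$ by \cite{Esseen}, and $O(n^{-1})$ for $k\ge9$ by \cite{BG} and for $k\ge5$ by \cite{GZ}; see also \cite{NSSU}. These results do not apply here, since the contributions of neighboring cells are dependent. Moreover, outside (\ref{regime}) the eigenvalues of the covariance matrix can have different orders of magnitude.

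We drop the limiting regime and allow any $d\ge2$ and any number $s$ of thresholds, which gives $k=s(d+1)$ degrees of freedom. Our main result, Theorem \ref{main}, bounds the error of the chi-square approximation from above and from below in terms of one explicit quantity $\nu$. For $k\ge5$ the Kolmogorov distance lies between two constant multiples of $1/(2+\nu)$, for all values of the parameters. Under (\ref{regime}) it thus has the exact order $m^{-d}$; this covers the plane as soon as two thresholds are used. For the statistic $T_c$ of \cite{EHKM} under (\ref{regime}), the Kolmogorov distance is $O(m^{-3/2+\varepsilon})$, and the order of the $L^2$-distance lies between $m^{-2}$ and $m^{-2}\sqrt{\log m}$. The bounds also give the exact range of validity of the limit theorem. For one threshold, with $p_c$ the probability of a black cell, and for arbitrary sequences $(\lambda,m,c)$,
\begin{equation}\label{iff}
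T_c\cd\chi^2_{d+1}\quad\Longleftrightarrow\quad m^dp_c^2\to\infty\ \text{ and }\ m(1-p_c)^2\to\infty .
\end{equation}

Section \ref{s2} defines the statistic, and Section \ref{s3} expresses it through counts of faces. In Section \ref{s4} we bound the variance and the skewness from below. Section \ref{s5} gives a chi-square approximation for general locally dependent vectors, from which the main theorem follows in Section \ref{s6}. Section \ref{s7} answers two questions from \cite{EHKM} on estimation and consistency, and Section \ref{s8} lists what remains open.

\section{Binary images and the test statistic}\label{s2}
Let $d\ge2$, $m\ge3$ and $I:=\{1,\ldots,m\}^d$. We scale the window to $[0,m]^d$ and divide it into the closed \emph{cells} $C_x:=\prod_{i=1}^d[x_i-1,x_i]$, $x\in I$. Under $H_0$ the numbers $Y_x$ of points in the cells are independent and Poisson distributed with mean $\lambda/m^d$. The cell $C_x$ is \emph{black} at threshold $c$ if $Y_x\ge c$, and \emph{white} otherwise. Let $V_0(c),\ldots,V_d(c)$ be the Minkowski functionals (intrinsic volumes) of the union of the black cells. For $d=2$, the numbers $V_2$, $2V_1$ and $V_0$ are the area, the perimeter and the Euler characteristic of the image with a white border.

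Take integers $1\le c_1<\cdots<c_s$, and put $c_0:=0$ and $c_{s+1}:=\infty$. The \emph{class} of a cell is $\xi_x:=j$ if $c_j\le Y_x<c_{j+1}$, so that the cell is black at threshold $c_i$ exactly if $\xi_x\ge i$. Write
\[
q_j:=\P(Y_x<c_j),\qquad \theta_j:=\P(\xi_x=j)=q_{j+1}-q_j>0 .
\]
The \emph{effective sample size} is
\begin{equation}\label{nu}
\nu:=\min_{0\le j\le s}\nu_j,\qquad \nu_j:=\theta_j(1-q_j)\sum_{l=0}^dm^l\,q_{j+1}^{2^l-1}.
\end{equation}
Let $V\in\R^k$, $k:=s(d+1)$, be the vector of all $V_i(c_j)$ with $1\le j\le s$. The test statistic is
\[
T:=(V-\E V)^\top\mathrm{Cov}(V)^{-1}(V-\E V),
\]
where the moments are computed under $H_0$. The inverse exists by Theorem \ref{var}. For $s=1$ we write $T_c$; if also $d=2$, this is the statistic of \cite{EHKM}. We measure the error by
\[
\Delta_\infty:=\sup_t|\P(T\le t)-\P(\chi_k^2\le t)|,\qquad
\Delta_2^2:=\int_0^\infty\big(\P(T\le t)-\P(\chi_k^2\le t)\big)^2dt .
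\]

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Up to Section \ref{s6}, $H_0$ is assumed, and constants depend only on $d$ and $s$ (in Section \ref{s5}, on $k$ and $L$) and on the exponents $\varepsilon$ and $\beta$ where these occur. The letter $\eta$ denotes a small positive constant of this kind, which may change from line to line.

\section{Face counts and local dependency}\label{s3}
For a face $F$ of the cubical grid, let $I_F:=\{x\in I:F\subset C_x\}$. For $0\le r\le d$, let $N_r(c)$ be the number of faces $F$ of codimension $r$ such that all cells in $I_F$ are white at threshold $c$. The black set is the disjoint union of the relative interiors of the other faces. The $i$-th intrinsic volume of an open unit cube of dimension $j$ is $(-1)^{j-i}\binom ji$, see \cite{WW}. By additivity,
\[
V_i(c)=\binom di m^i-\sum_{j=i}^d(-1)^{j-i}\binom ji N_{d-j}(c).
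\]
This is an invertible affine relation. If $W\in\Z^k$ is the vector of all $N_r(c_j)$ with $1\le j\le s$, and $\Sigma:=\mathrm{Cov}(W)$, we therefore have
\begin{equation}\label{TX}
T=\|X\|^2,\qquad X:=\Sigma^{-1/2}(W-\E W).
\end{equation}
Let $M(c)$ be the number of pairs of black cells with a common facet. The black cells have $2dV_d(c)-M(c)$ distinct facets, and this number is a constant minus $N_1(c)$. Hence each $M(c_j)$ is an affine function of $W$.

Our notion of local dependency is as follows. Let $\xi_x$, $x\in I$, be any finite family of independent variables with finitely many values. A random vector $X$ is \emph{$L$-local} if it is a constant plus a sum $\sum_Ff_F(\xi_x:x\in I_F)$, where each $I_F$ has at most $L$ elements and each $x$ lies in $I_F$ for at most $L$ indices $F$. For instance, $W$ is $3^d$-local. Let $D_xX$ be $X$ minus the vector obtained by replacing $\xi_x$ with an independent copy $\xi'_x$, and let $\E_x$ denote integration over $\xi_x$. The Hoeffding decomposition is
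\[
X-\E X=\sum_{A\ne\emptyset}X_A,\qquad X_A:=\prod_{x\in A}(1-\E_x)\prod_{x\notin A}\E_x\,X .
\]
Its terms are centered and uncorrelated, $X_A$ depends only on $(\xi_x)_{x\in A}$, and $X_A=0$ unless $A$ is contained in some $I_F$. Since $\E(a^\top D_xX)^2=2\sum_{A\ni x}\E(a^\top X_A)^2$, we get the Efron--Stein inequality and a converse:
\begin{equation}\label{ES}
2\,\V(a^\top X)\le\sum_x\E(a^\top D_xX)^2\le2L\,\V(a^\top X)\quad\text{for all }a.
\end{equation}

If one cell turns from black to white, $N_r$ increases by the number $v_r$ of its faces of codimension $r$ that lie in no other black cell. We call $v=(v_0,\ldots,v_d)^\top$ the \emph{increment} and identify it with the polynomial $\sum_rv_rz^r$. Two cells are \emph{neighbors} if they touch.

\begin{lemma}\label{incr}
a) Let $0\le l\le r\le d$. At least $(m-2)^{d-r+l}$ cells have a coloring of their neighbors with exactly $2^l-1$ white ones for which the increment is $(1+z)^r$.

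b) Let $x\in\{2,\ldots,m-1\}^d$. If all neighbors of $C_x$ are white, the increment is $(1+2z)^d$. For $1\le r\le d$, there is a coloring with exactly one black neighbor for which it is $(1+2z)^d-z^r(1+2z)^{d-r}$.

In both parts, the $d+1$ increments form a basis of $\R^{d+1}$.
\end{lemma}
\begin{pf}
A face of $C_x$ is given by choosing, in each coordinate, the lower endpoint, the upper endpoint or the whole interval. Let $e_1,\ldots,e_d$ be the unit vectors.

a) Take $x_i=1$ for $l<i\le r$, and $2\le x_i\le m-1$ otherwise. Let the white neighbors be $x-\sum_{i\in A}e_i$ with $\emptyset\ne A\subset\{1,\ldots,l\}$. A face that uses an upper endpoint lies in a black cell $x+e_i$. A face that uses a lower endpoint in a coordinate $i>r$ lies in the black cell $x-e_i$. The remaining faces correspond to the subsets of $\{1,\ldots,r\}$, and all neighbors containing them are white.

b) All faces of $C_x$ together give $(1+2z)^d$. Those that lie in the cell $x+e_1+\cdots+e_r$ give $z^r(1+2z)^{d-r}$.

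The last claim holds because the $(1+z)^r$ have different degrees and the $z^r(1+2z)^{d-r}$ vanish to different orders at $0$.
\end{pf}

\section{Variance and skewness under $H_0$}\label{s4}
The quantity $\nu$ enters the upper bounds through the smallest eigenvalue of $\Sigma$, and the lower bounds through the third moments.

\begin{theorem}\label{var}
For each $a\in\R^k$ we have $\V(a^\top W)\gtrsim\nu\|a\|^2$.
\end{theorem}
\begin{pf}
Write $a=(a_1,\ldots,a_s)$, where $a_i\in\R^{d+1}$ belongs to the threshold $c_i$. Choose a class $h$ with $\theta_h\ge1/(s+1)$.

Let $j<h$ and $b_j:=a_{j+1}+\cdots+a_h$. Take a cell $x$ and a coloring from Lemma \ref{incr} a), with increment $v$. Consider the event that $\xi_x=j$, $\xi_x'=h$, the neighbors meant to be white have class at most $j$, and the other neighbors have class $h$. Its probability is $\gtrsim\theta_jq_{j+1}^{2^l-1}$. On this event, resampling changes only the images $j+1,\ldots,h$, and in each of them the neighbors have the prescribed coloring. Thus $a^\top D_xW=b_j^\top v$, and (\ref{ES}) gives
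\[
\V(a^\top W)\gtrsim\theta_j\,m^{d-r+l}q_{j+1}^{2^l-1}\,(b_j^\top v)^2,\qquad v=(1+z)^r,\quad 0\le l\le r\le d.
\]
For $0\le q\le1$ and each $r$, we have $\max_{l\le r}m^{d-r+l}q^{2^l-1}\ge\max_{l\le d}m^lq^{2^l-1}$; the terms with $l>r$ on the right are dominated by the term $l=r$ on the left. Since the increments form a fixed basis, $\V(a^\top W)\gtrsim\nu_j\|b_j\|^2$.

Let $j>h$ and $b_j:=a_{h+1}+\cdots+a_j$. Now use Lemma \ref{incr} b) and the event that $\xi_x=h$, $\xi'_x=j$, the black neighbor (if any) has class at least $j$, and the other neighbors have class $h$. Its probability is $\gtrsim\theta_j(1-q_j)$, and again $a^\top D_xW=b_j^\top v$. Hence
\[
\V(a^\top W)\gtrsim m^d\theta_j(1-q_j)\|b_j\|^2\gtrsim\nu_j\|b_j\|^2 .
\]
With $b_h:=0$ we have $a_i=\pm(b_i-b_{i-1})$, so $\|a\|\lesssim\max_j\|b_j\|$. The assertion follows.
\end{pf}

For the skewness we need a functional that counts rare configurations. Fix $j$ with $\nu_j=\nu$.

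If $q_j\le1/2$, put $G:=N_d(c_{j+1})-N_d(c_j)$. This is the number of vertices $F$ with $\max_{x\in I_F}\xi_x=j$. There are $\binom dl2^{d-l}(m-1)^l$ vertices with $|I_F|=2^l$, and each is counted with probability $q_{j+1}^{2^l}-q_j^{2^l}\asymp\theta_jq_{j+1}^{2^l-1}$.

If $q_j>1/2$, put $G:=M(c_j)-M(c_{j+1})$. This is the number of pairs of cells with a common facet whose smaller class is $j$. Each of the $dm^{d-1}(m-1)$ pairs is counted with probability $(1-q_j)^2-(1-q_{j+1})^2\asymp\theta_j(1-q_j)$.

In both cases $G$ is an affine function of $W$. It is a sum of indicators $J_\alpha$ with $\E J_\alpha\le2^d\theta_j$, and these have a dependency graph of bounded degree. Therefore
\begin{equation}\label{G}
\E G\asymp\nu,\qquad\V(G)\lesssim\E G .
\end{equation}

\begin{theorem}\label{skew}
With $X$ as in (\ref{TX}), we have $\max_{\|a\|=1}|\E(a^\top X)^3|\gtrsim\nu^{-1/2}$.
\end{theorem}
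\begin{pf}
The joint cumulant of $J_\alpha,J_{\alpha'},J_{\alpha''}$ vanishes unless the indices form a connected set in the dependency graph. It is always at least
\[
\E J_\alpha J_{\alpha'}J_{\alpha''}-2^d\theta_j(\E J_\alpha+\E J_{\alpha'}+\E J_{\alpha''}).
\]
Each index occurs in a bounded number of connected triples. Keeping the first term only for $\alpha=\alpha'=\alpha''$, we get $\E(G-\E G)^3\ge(1-C\theta_j)\E G$ with $C=C(d)$. The standardization of $G$ has the form $a^\top X$ with $\|a\|=1$. So if $C\theta_j\le1/2$, the claim follows from (\ref{G}).

Suppose $C\theta_j>1/2$. We always have
\begin{equation}\label{nuth}
m^d\theta_i^{2^d+1}\le\nu_i\lesssim m^d\theta_i,\qquad 0\le i\le s.
\end{equation}
Hence $\nu\asymp m^d$, and $\theta_i\gtrsim1$ for all $i$. In particular, $p:=1-q_1$ is bounded away from $0$ and $1$. The joint cumulants of the triples $(V_d,V_d,V_d)$ and $(V_d,V_d,M)$ at threshold $c_1$ are
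\[
m^dp(1-p)(1-2p)\qquad\text{and}\qquad 2dm^{d-1}(m-1)p^2(1-p)(2-3p).
\]
Since $1-2p$ and $2-3p$ have no common zero, one of them has modulus $\gtrsim m^d$. On the other hand, $V_d$ and $M$ have variances $\lesssim m^d$. By polarization, both cumulants have modulus $\lesssim m^{3d/2}\max_{\|a\|=1}|\E(a^\top X)^3|$.
\end{pf}

\section{Quadratic forms under local dependency}\label{s5}
In this section, $X$ is any $L$-local vector in $\R^k$, $k\ge3$, with mean zero and unit covariance matrix, and $T:=\|X\|^2$. We assume that
\begin{equation}\label{ass}
\text{all $D_xX$ take values in one set $\mathcal U$ of at most $L$ vectors of norm $\le1/R$,}
\end{equation}
where $R$ exceeds a sufficiently large constant $R_0(k,L)$. Let $\zeta$ be a standard normal vector in $\R^k$, and put
\[
\varphi(z):=\E e^{\ii z^\top X},\qquad g(\tau):=\E e^{\ii\tau T},\qquad g_0(\tau):=\E e^{\ii\tau\|\zeta\|^2}=(1-2\ii\tau)^{-k/2}.
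\]
The $r$-th cumulant $\gamma_r(z)$ of $z^\top X$ is a homogeneous polynomial in $z$, which we extend to $\mathbb C^k$.

The first lemma rests on cumulant bounds of a kind known for dependency graphs, see \cite{FMN,JL}. We derive them by Dobrushin's induction \cite{Dob}.

\begin{lemma}\label{exp}
We have $|\gamma_r(z)|\lesssim R^{2-r}\|z\|^r$ for $r=3,4$. There is a constant $\delta>0$ such that, for $z\in\mathbb C^k$ with $\|z\|\le2\delta R$ and $\|\mathrm{Im}\,z\|\le1$,
\[
\frac{\varphi(z)+\varphi(-z)}2=e^{-z^\top z/2}\Big(1+\frac{\gamma_4(z)}{24}-\frac{\gamma_3(z)^2}{72}\Big)+O\big(R^{-4}e^{-\|z\|^2/4}\big).
\]
\end{lemma}
\begin{pf}
Since $(1-\E_x)X$ is a conditional mean of $D_xX$, we have $\|X_A\|\le2^L/R$. Form the graph on the sets $A$ with $X_A\not\equiv0$ in which intersecting sets are adjacent. Its degrees are less than some $D=D(L)$, and a vertex lies in at most $D^{2n}$ connected vertex sets of size $n$.

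Let $\|z\|\le\delta_0R$, where $\delta_1:=2^{L+1}\delta_0$ is small. Put $e_A:=e^{\ii z^\top X_A}-1$, and $w(\Gamma):=\E\prod_{A\in\Gamma}e_A$ for connected $\Gamma$. From $|e_A|\le2\|z\|\|X_A\|\le\delta_1$ and $|\E e_A|\le\|z\|^2\E\|X_A\|^2$ we get
\begin{equation}\label{w}
|w(\Gamma)|\le\delta_1^{|\Gamma|},\qquad |w(\Gamma)|\le4\delta_1^{(|\Gamma|-2)_+}\|z\|^2\sum_{A\in\Gamma}\E\|X_A\|^2 .
\end{equation}
For a vertex set $\mathcal A$, let $\varphi_{\mathcal A}:=\E\prod_{A\in\mathcal A}(1+e_A)$. Expand the product and sort the terms by the component that contains a given $A\in\mathcal A$. With $\overline\Gamma$ denoting $\Gamma$ together with all adjacent vertices, this gives
\[
\varphi_{\mathcal A}=\varphi_{\mathcal A\setminus\{A\}}+\sum_{\Gamma:\,A\in\Gamma\subset\mathcal A}w(\Gamma)\,\varphi_{\mathcal A\setminus\overline\Gamma}.
\]
By induction on $|\mathcal A|$, all $\varphi_{\mathcal A}$ are nonzero and
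\[
\Big|\frac{\varphi_{\mathcal A}}{\varphi_{\mathcal A\setminus\{A\}}}-1\Big|\le\sum_{\Gamma\ni A}2^{D|\Gamma|}|w(\Gamma)|\le\frac12 .
\]
Indeed, by the induction hypothesis, removing a vertex from a smaller set at most doubles the modulus, and $|\overline\Gamma|\le D|\Gamma|$. The last inequality follows from (\ref{w}) if $\delta_0$ is small. Adding the logarithms of successive quotients, we obtain $\varphi=e^K$ with $K$ analytic, $K(0)=0$ and
\[
|K(z)|\le2\sum_\Gamma|\Gamma|\,2^{D|\Gamma|}|w(\Gamma)|\lesssim\|z\|^2\sum_A\E\|X_A\|^2=k\|z\|^2 .
\]
Cauchy's estimate yields $|\gamma_r(z)|/r!\lesssim(\delta_0R)^{2-r}\|z\|^r$, uniformly in $r$.

Write $K(z)=-z^\top z/2+K_1(z)+K_2(z)$ with $K_1$ odd and $K_2$ even. If $\delta$ is small and $\|z\|\le2\delta R$, then $|K_1|,|K_2|\le\|z\|^2/16$ and
\[
K_1=-\ii\gamma_3/6+O(R^{-3}\|z\|^5),\qquad K_2=\gamma_4/24+O(R^{-4}\|z\|^6).
\]
The even part of $\varphi$ is $e^{-z^\top z/2}e^{K_2}\cosh K_1$, and
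\[
e^{K_2}\cosh K_1=1+\gamma_4/24-\gamma_3^2/72+O\big(R^{-4}(1+\|z\|)^{12}e^{\|z\|^2/8}\big).
\]
Finally, $|e^{-z^\top z/2}|\le e^{1-\|z\|^2/2}$ if $\|\mathrm{Im}\,z\|\le1$.
\end{pf}

Next we find independent binomial summands inside $X$. A related device is used for local limit theorems in \cite{PP}. Here the numbers of trials may have very different orders.

\begin{lemma}\label{bin}
There are $u_1,\ldots,u_k\in\mathcal U$, integers $n_i\gtrsim R^2$ and, on an enlarged probability space, an event $\Omega_0$ with $\P(\Omega_0^c)\lesssim e^{-\eta R^2}$ such that the following holds. The matrix with columns $\sqrt{n_i}\,u_i$ has singular values $\asymp1$. Given $\Omega_0$, we have $X=S_0+S_1+S_2+S_3$ with independent summands whose second moments are $\lesssim1$. Each of $S_1,S_2,S_3$ is distributed as
\[
S:=\sum_{i=1}^k(B_i-n_i/2)u_i,\qquad B_i\sim\mathrm{Bin}(n_i,1/2)\text{ independent.}
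\]
\end{lemma}
\begin{pf}
Put $\mu(u):=\sum_x\P(D_xX=u)$. By (\ref{ES}), the eigenvalues of $\sum_{u\in\mathcal U}\mu(u)uu^\top$ lie in $[2,2L]$. By the Cauchy--Binet formula, there are $u_1,\ldots,u_k$ such that the matrix with columns $\sqrt{\mu(u_i)}\,u_i$ has a determinant of modulus $\gtrsim1$. Its columns have norm at most $\sqrt{2L}$, so its singular values are $\asymp1$. In particular, $\mu(u_i)\gtrsim\|u_i\|^{-2}\ge R^2$.

For each $x$, take copies $\xi_x^0,\xi_x^1$ of $\xi_x$ and fair coins $\epsilon_x,\omega_x\in\{0,1\}$, all independent, and realize $\xi_x$ as $\xi_x^{\epsilon_x}$. Call two sites adjacent if they lie in a common $I_F$. Let $J$ be the set of $x$ such that $\omega_x=1$ and $\omega_y=0$ for all $y$ adjacent to $x$. Let $D'_x$ be the change of $X$ when $\epsilon_x$ goes from $0$ to $1$; it has the law of $D_xX$. Let $\mathcal G$ be the $\sigma$-field generated by all variables except the coins $\epsilon_x$ with $x\in J$. Given $\mathcal G$, these coins are fair and independent. Since no $I_F$ contains two sites of $J$,
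\[
X=X'+\sum_{x\in J}\epsilon_xD'_x ,
\]
where $X'$ and the $D'_x$ with $x\in J$ are $\mathcal G$-measurable.

For fixed $i$, the probabilities of the events $\{x\in J,\,D_x'=u_i\}$ have a sum $\asymp\mu(u_i)$. Each event depends only on the variables at $x$ and at adjacent sites. So the events can be split into a bounded number of independent families, one of which has total probability $\mu_i\asymp\mu(u_i)$. Put $n_i:=\lfloor\mu_i/6\rfloor$. By Chernoff's bound, at least $3n_i$ of the events occur, except with probability at most $e^{-\mu_i/8}$. Let $\Omega_0\in\mathcal G$ be the event that this happens for every $i$. On $\Omega_0$, the coins at the first $3n_i$ such sites, in three groups of $n_i$, define $S_1,S_2,S_3$. The remainder $S_0$ is independent of them. Finally, $\E\|S\|^2\lesssim1$ and $\E(\|X\|^2\mid\Omega_0)\le2k$.
\end{pf}

We now estimate
\[
\Psi(\tau):=\sup_{b\in\R^k}\big|\E e^{\ii\tau\|S+b\|^2}\big|.
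\]
As in the i.i.d.\ case \cite{BG,GZ}, symmetrization reduces this to a sum over a lattice. The new step is a splitting into residue classes, which equalizes the different scales $n_i$. For a lattice $\Lambda\subset\R^{2k}$, let $\alpha(\Lambda)$ be the supremum of $1$ and of the numbers $1/\det\Lambda'$, where $\Lambda'$ runs through the sublattices of all positive ranks. A matrix $\mathsf g\in\mathrm{SL}(2,\R)$ acts on $\R^k\times\R^k$ by $(w_1,w_2)\mapsto(\mathsf g_{11}w_1+\mathsf g_{12}w_2,\,\mathsf g_{21}w_1+\mathsf g_{22}w_2)$. Let $\mathsf k_\vartheta$ be the rotation of $\R^2$ by the angle $\vartheta$. We use the following result of G\"otze and Margulis, see \cite{BGHM} and \cite{GZ}, Lemma 8.2.

\begin{propos}\label{GM}
Let $\beta k>2$. For each $\mathsf g\in\mathrm{SL}(2,\R)$ and each lattice $\Lambda\subset\R^{2k}$ of full rank,
\[
\int_0^{2\pi}\alpha(\mathsf g\,\mathsf k_\vartheta\Lambda)^\beta\,d\vartheta\le C(k,\beta)\,\alpha(\Lambda)^\beta\|\mathsf g\|^{\beta k-2}.
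\]
\end{propos}

We also need two standard facts. First, Minkowski's theorem gives $\alpha(\Lambda)\lesssim1$ if all nonzero vectors of $\Lambda$ have length $\gtrsim1$. Second, if $\sigma_1,\ldots,\sigma_{2k}$ are the successive minima, then $\Lambda$ has $\lesssim\prod_i(1+t/\sigma_i)$ points of norm at most $t$, see \cite{Henk}. By Hadamard's inequality this is $\lesssim t^{2k}\alpha(\Lambda)$ for $t\ge1$. Hence
\begin{equation}\label{gauss}
\sum_{w\in\Lambda}e^{-\eta\|w\|^2}\lesssim\alpha(\Lambda).
\end{equation}

\begin{lemma}\label{theta}
a) For $1\le\tau\le R$ we have $\Psi(\tau)\lesssim\tau^{-k/2}$.

b) For $\beta>2/k$ and $H\ge R$ we have
\[
\int_H^{2H}\Psi(\tau)^{2\beta}\,\frac{d\tau}\tau\lesssim R^{-\beta k}\min(H/R,R)^{\beta k-2}.
\]
\end{lemma}
\begin{pf}
Put $\ell_i:=\lceil\sqrt{n_i}/R\rceil$, so that $\sqrt{n_i}/\ell_i\asymp R$. Let $\ell:=\mathrm{diag}(\ell_1,\ldots,\ell_k)$, and let $U$ be the matrix with columns $u_i$. Then $Q:=\pi^{-1}R^2\ell U^\top U\ell$ has eigenvalues $\asymp1$. With $t:=\tau/R^2$, we first show that
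\begin{equation}\label{sym}
\Psi(\tau)^2\lesssim R^{-k}\sum_{y\in Q\Z^k}\ \sum_{z\in\Z^k}\exp\big(-\eta R^2\|z-ty\|^2-\eta R^{-2}\|y\|^2\big).
\end{equation}
Write $\tau\|S+b\|^2=\psi(B)$, where $B=(B_1,\ldots,B_k)^\top$, and let $B'$ be an independent copy of $B$. The Cauchy--Schwarz inequality over the residue classes modulo $\ell\Z^k$ gives
\begin{equation}\label{CS}
|\E e^{\ii\psi(B)}|^2\le\det\ell\cdot\E\big[e^{\ii(\psi(B)-\psi(B'))}\mathbf 1\{B-B'\in\ell\Z^k\}\big].
\end{equation}
The difference $\psi(B)-\psi(B')$ equals $2\tau B'^\top U^\top U(B-B')$ plus a function of $B-B'$. Represent $B_i$ and $B_i'$ as sums of $n_i$ coins, and condition on the differences of corresponding coins. If $n_i^0$ of these differences vanish, $B_i'$ is conditionally a constant plus a $\mathrm{Bin}(n_i^0,1/2)$ variable. So for $B-B'=\ell w$ with $w\in\Z^k$, the conditional expectation has modulus
\[
\prod_{i=1}^k\big|\cos\big(\pi t(Qw)_i/\ell_i\big)\big|^{n_i^0}.
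\]
We have $|\cos\pi a|\le\exp(-\mathrm{dist}(a,\Z)^2)$ and $\mathrm{dist}(a/\ell_i,\Z)\ge\mathrm{dist}(a,\Z)/\ell_i$. If $n_i^0\ge n_i/4$ for all $i$, the product is therefore at most $\exp(-\eta R^2\mathrm{dist}(tQw,\Z^k)^2)$. Next, the inequality $\binom{2n}{n+j}4^{-n}\le n^{-1/2}e^{-j^2/(2n)}$ gives
\[
\ell_i\,\P(B_i-B_i'=\ell_iw_i)\lesssim R^{-1}e^{-\eta w_i^2/R^2},
\]
and thus $\ell_i\,\P(B_i-B_i'\in\ell_i\Z)\lesssim1$. Since the coordinates are independent, the event $\{n_i^0<n_i/4\}$ contributes $\lesssim\ell_ie^{-n_i/8}\lesssim R^{-k}$ to (\ref{CS}). This is absorbed by the term $y=z=0$, and (\ref{sym}) follows with $y=Qw$.

a) Here $t\le1/R$, so $\|z\|\le R\|z-ty\|+\|y\|/R$. The summand in (\ref{sym}) is thus at most $\exp(-\eta\|z\|^2-\eta R^2\|z-ty\|^2)$. Summing over $y$ and then over $z$ gives $\lesssim(Rt)^{-k}=(R/\tau)^k$.

b) Let $\Gamma_1,\Gamma_2$ be the lattices $\Z^k$ and $Q\Z^k$, in either order. For $r\ge1$, put
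\[
\Theta_r(v):=\sum_{w_1\in\Gamma_1,\,w_2\in\Gamma_2}\exp\big(-\eta r^2\|w_1-vw_2\|^2-\eta r^{-2}\|w_2\|^2\big).
\]
For each $v_0\in\R$, the nonzero vectors of $\Lambda:=\{(w_1-v_0w_2,w_2):w_i\in\Gamma_i\}$ have length $\gtrsim1$, so $\alpha(\Lambda)\lesssim1$. Let $\mathsf g:=\mathrm{diag}(r,1/r)$ and $v=\tan\vartheta\in[0,1]$. For all $w=(w_1,w_2)\in\R^{2k}$,
\[
\|\mathsf g\,\mathsf k_\vartheta w\|^2\le r^2\|w_1-vw_2\|^2+r^{-2}\|vw_1+w_2\|^2\lesssim r^2\|w_1-vw_2\|^2+r^{-2}\|w_2\|^2 .
\]
Hence $\Theta_r(v_0+\tan\vartheta)\lesssim\alpha(\mathsf g\,\mathsf k_\vartheta\Lambda)$ by (\ref{gauss}). By Proposition \ref{GM}, the integral of $\Theta_r^\beta$ over any interval of length one is $\lesssim r^{\beta k-2}$. It follows that
\begin{equation}\label{mean}
\int_a^{2a}\Theta_r(v)^\beta\,\frac{dv}v\lesssim r^{\beta k-2},\qquad a\ge1/2 .
\end{equation}
If $H\ge R^2$, apply this to (\ref{sym}) with $r=R$ and $v=t$. If $R\le H\le R^2$, put $r:=H/R$ and $v:=1/t$. Then $r\le Rt\le2r$, so that
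\[
r\|y-vz\|\le R\|z-ty\|,\qquad \|z\|/r\le R\|z-ty\|+2\|y\|/R .
\]
Thus $\Psi(\tau)^2\lesssim R^{-k}\Theta_r(v)$ with the two lattices interchanged, and (\ref{mean}) applies with $a=R^2/(2H)$.
\end{pf}

For $\tau\le R$ we compare $g$ with $g_0$ directly. The term of order $1/R$ drops out because $\|\cdot\|^2$ is even.

\begin{lemma}\label{low}
For $0<\tau\le R$ we have $|g(\tau)-g_0(\tau)|\lesssim R^{-2}\min(\tau,\tau^{2-k/2})$.
\end{lemma}
\begin{pf}
Put $h(y):=e^{\ii\tau\|y\|^2}$ and $\tau_*:=\min(\tau,\tau^{2-k/2})$. We have $\partial_i\partial_jh(y)=(2\ii\tau\delta_{ij}-4\tau^2y_iy_j)h(y)$. We claim that
\begin{equation}\label{second}
|\E\,\partial_i\partial_jh(X+b)|\lesssim(1+\|b\|)^2\tau_*,\qquad b\in\R^k .
\end{equation}
This is clear for $\tau\le1$, so let $\tau\ge1$. By the Cauchy--Schwarz inequality, the complement of $\Omega_0$ contributes $\lesssim(1+\|b\|)^2\tau^2e^{-\eta R^2}$. On $\Omega_0$, insert $X=S_0+S_1+S_2+S_3$ into the quadratic factor and expand. Each resulting term is free of one of $S_1,S_2,S_3$. Integrating first over that summand gives a factor at most $\Psi(\tau)\lesssim\tau^{-k/2}$. This proves (\ref{second}). The same bound holds for $\zeta$, which is a sum of three independent copies of $\zeta/\sqrt3$, because $|\E h(\zeta/\sqrt3+b)|\lesssim\tau^{-k/2}$ for all $b$.

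Let $\rho$ be an even real Schwartz function with $\int\rho=1$ whose Fourier transform $\widehat\rho$ is supported in the centered ball of radius $\delta$. Put $\rho_X(y):=R^k\E\rho(R(y-X))$. By Taylor's formula, (\ref{second}) and the evenness of $\rho$,
\[
\int h\rho_X=\int\rho(y)\,\E h(X+y/R)\,dy=g(\tau)+O(R^{-2}\tau_*),
\]
and likewise for $\zeta$ and $g_0$. Since $h$ is even, it remains to bound $\int h\phi$, where $\phi$ is the even part of $\rho_X-\rho_\zeta$. Its Fourier transform is
\[
\widehat\phi(z)=\Big(\frac{\varphi(z)+\varphi(-z)}2-e^{-z^\top z/2}\Big)\widehat\rho(z/R),\qquad z\in\R^k .
\]
By Lemma \ref{exp} and Cauchy's estimate, $\widehat\phi$ and its derivatives up to order $k+3$ have $L^1$-norms $\lesssim R^{-2}$. Hence $|\phi(y)|\lesssim R^{-2}(1+\|y\|)^{-k-3}$. As $\int\phi=0$ and $|h(y)-1|\le\tau\|y\|^2$, we get $|\int h\phi|\lesssim\tau R^{-2}$. Moreover, the Fourier transform of $h$ has the constant modulus $(\pi/\tau)^{k/2}$, so that $|\int h\phi|\lesssim\tau^{-k/2}R^{-2}$. The two bounds complete the proof.
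\end{pf}

\begin{theorem}\label{gen}
Under (\ref{ass}), the following holds for each $\varepsilon>0$.
\begin{enumerate}
\item[a)] $\max_{\|a\|=1}\gamma_3(a)^2\lesssim\min(\Delta_\infty,\Delta_2)+R^{-4}$.
\item[b)] $\Delta_\infty\lesssim R^{-2}$ if $k\ge5$, and $\Delta_\infty\lesssim R^{-k/2+\varepsilon}$ if $k\in\{3,4\}$.
\item[c)] $\Delta_2\lesssim R^{-2}$ if $k\ge4$, and $\Delta_2\lesssim R^{-2}\sqrt{\log R}$ if $k=3$.
\end{enumerate}
\end{theorem}
\begin{pf}
a) Let $\sigma\in\{1,2\}$ and $b:=\sigma/(1+\sigma)$. We have $\E e^{-\sigma T/2}=\E\varphi(\sqrt\sigma\zeta)$. Apply Lemma \ref{exp}, noting that the range $\sqrt\sigma\|\zeta\|>2\delta R$ makes an exponentially small contribution. This gives
\[
(1+\sigma)^{k/2}\,\E e^{-\sigma T/2}-1=\frac{b^2}{24}\E\gamma_4(\zeta)-\frac{b^3}{72}\E\big[\gamma_3(\zeta)^2\big]+O(R^{-4}).
\]
The left side vanishes if $T$ is replaced by a $\chi^2_k$ variable. Integration by parts therefore shows that its modulus is $\lesssim\min(\Delta_\infty,\Delta_2)$. Eliminating $\E\gamma_4(\zeta)$ from the equations for $b=1/2$ and $b=2/3$ yields $\E[\gamma_3(\zeta)^2]\lesssim\min(\Delta_\infty,\Delta_2)+R^{-4}$. The claim follows since all norms on the space of cubic forms are equivalent.

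b) Since the $\chi^2_k$ density is bounded, Esseen's smoothing inequality gives
\[
\Delta_\infty\lesssim R^{-2}+\int_0^{R^2}|g(\tau)-g_0(\tau)|\,\frac{d\tau}\tau .
\]
By Lemma \ref{low}, the range $\tau\le R$ contributes $O(R^{-2})$ if $k\ge5$, $O(R^{-2}\log R)$ if $k=4$, and $O(R^{-3/2})$ if $k=3$. For $\tau\ge R$, Lemma \ref{bin} gives
\begin{equation}\label{high}
|g(\tau)-g_0(\tau)|\lesssim\Psi(\tau)+\tau^{-k/2}+e^{-\eta R^2},
\end{equation}
and the last two terms contribute $O(R^{-k/2})$. For the first term, use Lemma \ref{theta} b) with $H=2^jR\le R^2$. If $k\ge5$, we may take $\beta=1/2$ and obtain
\[
R^{-k/2}\sum_{1\le2^j\le R}2^{j(k/2-2)}\lesssim R^{-2}.
\]
If $k\le4$, take $\beta>2/k\ge1/2$. By H\"older's inequality, each of the $O(\log R)$ intervals contributes $O(R^{-1/\beta})$. Now choose $\beta$ close to $2/k$.

c) By Plancherel's theorem, $\pi\Delta_2^2=\int_0^\infty|g-g_0|^2\tau^{-2}d\tau$. Lemma \ref{low}, (\ref{high}) and Lemma \ref{theta} b) with $\beta=1$ show that this is
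\[
\lesssim R^{-4}\Big(1+\int_1^R\tau^{2-k}d\tau\Big)+R^{-k-1}\sum_{j\ge0}2^{-j}\min(2^j,R)^{k-2}.
\]
The right side is $O(R^{-4})$ if $k\ge4$, and $O(R^{-4}\log R)$ if $k=3$.
\end{pf}

\section{Error bounds and $H_0$-asymptotics}\label{s6}
We return to the statistic $T$ of Section \ref{s2} and state the main result.

\begin{theorem}\label{main}
Let $d\ge2$, $s\ge1$, $k=s(d+1)$ and $\varepsilon>0$, and put $\bar\nu:=2+\nu$ with $\nu$ from (\ref{nu}). Under $H_0$, for all $m\ge3$, $\lambda>0$ and $1\le c_1<\cdots<c_s$,
\begin{enumerate}
\item[a)] $\Delta_\infty\gtrsim1/\bar\nu$ and $\Delta_2\gtrsim1/\bar\nu$;
\item[b)] $\Delta_\infty\lesssim1/\bar\nu$ if $k\ge5$, and $\Delta_\infty\lesssim\bar\nu^{-k/4+\varepsilon}$ if $k\in\{3,4\}$;
\item[c)] $\Delta_2\lesssim1/\bar\nu$ if $k\ge4$, and $\Delta_2\lesssim\sqrt{\log\bar\nu}/\bar\nu$ if $k=3$.
\end{enumerate}
The constants depend only on $d$ and $s$, and on $\varepsilon$ where it occurs.
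\end{theorem}
\begin{pf}
The entries of $D_xW$ are integers of modulus at most $3^d$. By Theorem \ref{var}, the vector $X$ in (\ref{TX}) therefore satisfies (\ref{ass}) with $L=(2\cdot3^d+1)^k$ and $R=\eta\sqrt\nu$. If $\nu$ exceeds a large constant $\nu^*$, then b) and c) follow from Theorem \ref{gen}. So does a), because Theorem \ref{skew} and Theorem \ref{gen} a) give
\[
\nu^{-1}\lesssim\min(\Delta_\infty,\Delta_2)+\nu^{-2}.
\]

For $\nu\le\nu^*$, the upper bounds follow from $\Delta_\infty\le1$ and $\Delta_2^2\le\E T+\E\chi_k^2=2k$. Suppose that a) fails in this range. Then $T\cd\chi^2_k$ along a sequence of parameters with $\nu\le\nu^*$. Since $T$ takes at most $(s+1)^{m^d}$ values, we have $m\to\infty$. Let $j$ and $G$ be as in (\ref{G}). By (\ref{nuth}), $\theta_j\to0$. Passing to a subsequence, we may assume that $\E G\to\mu\in[0,\infty)$. Let $G^*$ be the standardization of $G$. It equals $a^\top X$ for a unit vector $a$, so $T\ge(G^*)^2$.

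Suppose that $\mu=0$. Then $\P(G=0)\to1$. Since $G$ is integer-valued, $\V(G)\ge\E G-(\E G)^2$, and hence $G^*\to0$ in probability. The nonnegative variables $T-(G^*)^2$ thus converge in distribution to $\chi_k^2$. They have mean $k-1$, which contradicts Fatou's lemma.

Suppose that $\mu>0$. Split the indicators that make up $G$ into a bounded number of independent families. Their individual means tend to zero uniformly. Along a subsequence, the sum over one of the families therefore converges to a Poisson law with mean $\mu'>0$. The mean and the variance of $G$ are bounded, so $G\ge t$ implies $T\ge\eta t^2$ for all large integers $t$. In the limit,
\[
\P(\chi^2_k\ge\eta t^2)\ge e^{-\mu'}(\mu')^t/t!\,,
\]
which is false for large $t$. This proves a).
\end{pf}

\begin{coro}
Fix $d$ and $s$. Along an arbitrary sequence of parameters $(\lambda,m,c_1,\ldots,c_s)$, we have $T\cd\chi_k^2$ if and only if $\nu\to\infty$. In particular, (\ref{iff}) holds for $s=1$.
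\end{coro}
\begin{pf}
The first claim follows from Theorem \ref{main}. Let $s=1$ and $q:=1-p_c$. Then $\nu_1\asymp m^dp_c^2$ and $\nu_0=\sum_{l=0}^dm^lq^{2^l}$. Since $2^l\ge2l$, we have $mq^2\le\nu_0\le\sum_{l=0}^d(mq^2)^l$.
\end{pf}

Under (\ref{regime}) with fixed thresholds we have $\nu\asymp m^d$, which gives the rates announced in the introduction. For the planar test with one threshold, $\bar\nu\asymp1+m^2p_c^2(1-p_c)^4$. If $c=1$, its chi-square limit holds precisely if $m=o(\lambda)$ and $\log m-2\lambda/m^2\to\infty$.

The criterion also accounts for the unstable quantiles for $c=5$ in Table 3 of \cite{EHKM}. For $\lambda=10^4$ and $\kappa=1$, the simulated $95\%$ quantile there is $11.73$, against $7.81$ for $\chi_3^2$. About $37$ black cells are expected, but it is pairs of black cells that matter, and $m^2p_5^2\approx0.13$.

\section{Estimated intensity and asymptotics under alternatives}\label{s7}
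The final section of \cite{EHKM} asks about the effect of estimating $\lambda$ and about consistency against inhomogeneous Poisson processes. We answer both questions for fixed thresholds under (\ref{regime}). Let $N:=\sum_xY_x$, and let $\widehat T$ be $T$ with $\lambda$ replaced by $\max(N,1)$ in the null moments. The limit is of the type found by Chernoff and Lehmann \cite{CL}.

\begin{theorem}
Under $H_0$ and (\ref{regime}), we have $\widehat T\cd\chi^2_{k-1}+(1-\varrho)\chi_1^2$ with independent summands. Here $\varrho:=\V(\E[Y\mid\xi])/\kappa\in(0,1)$, where $Y$ is Poisson with mean $\kappa$ and $\xi$ is its class.
\end{theorem}
\begin{pf}
The entries of $m^{-d}\E W$ and $m^{-d}\Sigma$ are polynomials in $q_1,\ldots,q_s$ with bounded degrees and coefficients. By Theorem \ref{var}, $m^{-d}\Sigma$ has a bounded inverse. Differentiating the Poisson probabilities gives $\frac{d}{d\lambda}\E W=\mathrm{Cov}(W,N)/\lambda$. With $N^*:=(N-\lambda)/\sqrt\lambda$ and $b:=\mathrm{Cov}(X,N^*)$, Taylor's formula thus yields $\widehat T=\|X-bN^*\|^2+o_\P(1)$.

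The conditional mean of $N^*$ given all classes is a centered affine function of the volumes $V_d(c_j)$. It is therefore linear in $X$ and equals $b^\top X$. Hence $\|b\|^2\to\varrho$. The covariance matrix $\mathrm I_k-bb^\top$ of $X-bN^*$ has the eigenvalues $1,\ldots,1,1-\|b\|^2$.

Each linear form in $X-bN^*$ is a sum of $O(m^d)$ centered variables with fourth moments $O(m^{-2d})$ and a dependency graph of bounded degree. By \cite{Pen}, Theorem 2.4, a standardized sum with such a graph is asymptotically normal if the sums of the third and fourth absolute moments of its terms tend to zero. The Cram\'er--Wold device, applied along subsequences on which $b$ converges, completes the proof.
\end{pf}

\begin{theorem}
Let the data form a Poisson process with intensity $\lambda f$, where $f$ is a probability density on $[0,1]^d$ that is not almost everywhere equal to $1$. Under (\ref{regime}) there is $\eta_f>0$ such that $\P(T\ge\eta_fm^d)\to1$.
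\end{theorem}
\begin{pf}
Let $p(u)$ be the probability that a Poisson variable with mean $u$ is at least $c_1$. This function is bounded, Lipschitz and strictly increasing. The cell averages of $f$ converge to $f$ in $L^1$, and translation is continuous in $L^1$. Since $V_d(c_1)$ and $M(c_1)$ have variances $O(m^d)$, it follows that
\[
\frac{V_d(c_1)}{m^d}\to\int p(\kappa f),\qquad\frac{M(c_1)}{dm^d}\to\int p(\kappa f)^2
\]
in probability. If both limits had their null values $p(\kappa)$ and $p(\kappa)^2$, then $\int(p(\kappa f)-p(\kappa))^2=0$, and $f=1$ almost everywhere. So one of the two functionals deviates from its null mean by an amount of order $m^d$. Its null variance is $O(m^d)$, and $T$ is at least the square of its standardization.
\end{pf}

\section{Further comments and open problems}\label{s8}
The proof of Theorem \ref{main} uses only that the classes are independent and identically distributed with all $\theta_j>0$. The theorem therefore also applies to tests of independence in images with $s+1$ gray levels of known probabilities. Theorem \ref{gen} needs neither a grid nor identical distributions. Some questions remain.
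\begin{itemize}
\item For one threshold and $d\in\{2,3\}$, we have not found the exact order of $\Delta_\infty$. The gap is a factor $\nu^\varepsilon$ for $d=3$ and $\nu^{1/4+\varepsilon}$ for $d=2$. Already for i.i.d.\ sums, the case $k\le4$ is tied to lattice point problems, see the introduction of \cite{GZ}.
\item Our rates concern the statistic with known intensity and exact covariance matrix. We prove no rate for $\widehat T$, or for the variant in \cite{EHKM} that uses the limiting covariance matrix.
\item The constants depend on $s$. Statistics such as $\max_cT_c$ and $\sum_cT_c$, suggested in \cite{EHKM}, involve a growing number of thresholds and are not covered.
\end{itemize}

\end{document}
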